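\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Open Problem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Wc}{\mathcal W}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}

\title{Adam Creates Adversarial Examples Orthogonal to\\ Low Dimensional Data from Any Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data lie in a low dimensional subspace, networks trained by gradient descent are vulnerable in the orthogonal directions, because their random initial weights survive there. Small initialization or weight decay removes this vulnerability. We prove that Adam and AdamW create it anew. For arbitrary bounded signals with added random variation of low rank, Adam writes a nonlinear fingerprint of each example into the first layer, and no choice of later gradients can cancel the main term. For two-layer networks of any polynomial width trained on noisy labels, this gives a universal adversarial direction that is computed without access to the network. Even from zero initialization, the perturbation can be smaller than the input by a factor of $\sqrt d$, up to logarithms, where $d$ is the input dimension. We also prove a large orthogonal gradient for every architecture with a sufficiently narrow linear first layer, with all layers trained.
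\end{abstract}

\section{Introduction}

Trained neural networks can be fooled by very small changes to their input \cite{szegedy}. One explanation is geometric. Data occupy a low dimensional set, and the decision boundary passes close to this set in directions that the data never explore \cite{tanay,dimpled}.

Melamed, Yehudai and Vardi \cite{myv} proved this for two-layer ReLU networks and data in a subspace $P\subset\R^d$. Gradient descent moves each neuron inside $P$, so its component in $P^\perp$ keeps its random initial value, and an attacker can exploit it. The explanation comes with two remedies. Small initialization makes these components small, and weight decay shrinks them exponentially fast.

Many current networks are trained with Adam \cite{adam} or AdamW \cite{adamw}, whose updates leave $P$. Experiments find that Adam produces networks that are more sensitive than those of SGD to directions that are irrelevant to the task \cite{ma}. The theory above does not explain this. It is easy to see that a single update leaves $P$. The difficulty is that the updates are chosen adaptively by a nonlinear network, so they could cancel in $P^\perp$ just as they largely cancel in $P$.

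We show that they do not cancel. The division by the root of the second moment leaves a trace of each example, and the sign of this trace does not depend on the other gradients. This has three consequences.
\begin{enumerate}
\item In any architecture with a sufficiently narrow linear first layer, Adam produces a large input gradient in $P^\perp$, from any initialization and at any stage of training (Theorem~\ref{thm:grad}).
\item In two-layer networks, one explicit combination of the training examples raises every neuron with a positive output weight and lowers every other neuron (Theorem~\ref{thm:adv}). For leaky ReLU networks with bounded test loss, $T$ steps give perturbations of relative size $\tilde O(T^{-1/2})$, down to $\tilde O(d^{-1/2})$. Weight decay only limits the number of steps that count.
\item In a setting where SGD is exactly invariant along $P^\perp$, Adam has perturbations of polylogarithmic norm there. This result needs no assumption on the outcome of training (Theorem~\ref{thm:sep}).
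\end{enumerate}

\section{Related Works}

Small adversarial perturbations exist in random networks \cite{daniely,bartlett,montanari}. For trained networks, the closest work is \cite{myv}, which requires width $O(d/\log d)$ for its perturbation. Rabinovich and Weiss \cite{rw} extend the argument to general architectures, assuming bounded outputs and a local lower bound on hidden gradients. Both papers rely on untouched initial weights, and their bounds become vacuous as the initialization scale tends to zero.

Implicit bias causes non-robustness on nearly orthogonal points and clusters \cite{vys,haldar}. The perturbations there lie in the span of the data. Ours resembles the vector $\sum_s y_sx_s$ of \cite{vys}, with each $x_s$ replaced by a nonlinear image of itself. Moving all neurons in the helpful direction at once is an idea from \cite{vys,myv}.

Wilson et al.\ \cite{wilson} observed that adaptive methods leave the span of the data, and Khoury \cite{khoury} studied robustness in their least squares example. Ma, Pan and Farahmand \cite{ma} support their experiments with an analysis of sign descent for a three-dimensional linear model. We treat stochastic Adam with both moment estimates, in nonlinear networks, and obtain a separation from SGD that grows with $d$. Other work describes the limit points of Adam and AdamW \cite{xie,dereich}. We do not assume convergence.

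Two tools are borrowed. High degree features are used to decorrelate data in work on memorization \cite{belm}. The determinant argument in Theorem~\ref{thm:grad} is the elliptical potential lemma \cite{abbasi}.

\section{Setting}

\paragraph{Notations.} We write $\Pi_E$ for the orthogonal projection on a subspace $E$. The parameters $\alpha,\sigma,\beta_1,\beta_2,B,K,\kappa,\nu$ below are fixed, and $d\to\infty$. Positive constants $c,C$ depend only on these parameters. The symbol $L$ stands for $(\log d)^C$. These quantities may change from line to line, and in a hypothesis the exponent in $L$ is taken sufficiently large.

\subsection{Architecture and Training}

The network is $N(x)=F(Wx)$, where $W\in\R^{m\times d}$ has rows $w_1,\dots,w_m$. Until Section~\ref{sec:adv}, the function $F$, the way it is trained, and the loss are arbitrary. Training does not look at future examples.

Each step $t\le T$ uses $B$ fresh examples, and $t(s)$ is the step that uses example $s$. By the chain rule, the gradient with respect to a row $w$ is
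\[
g_t=\sum_{s:\,t(s)=t}\delta_sx_s ,
\]
where $\delta_s\in\R$ is the backpropagated coefficient. The row is updated by AdamW:
\[
w_t=(1-\eta_t\lambda)w_{t-1}-\eta_t\Delta_t,\qquad
\Delta_t=\frac{M_t}{\sqrt{V_t}+\epsilon},\qquad
M_t=\sum_{r\le t}b_{t,r}g_r,\qquad V_t=\sum_{r\le t}a_{t,r}g_r^2 .
\]
Operations are coordinatewise, and
\[
b_{t,r}=\frac{(1-\beta_1)\beta_1^{t-r}}{1-\beta_1^t},\qquad
a_{t,r}=\frac{(1-\beta_2)\beta_2^{t-r}}{1-\beta_2^t}.
\]
We assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, which includes the default values and RMSProp. The step sizes $\eta_t>0$ are deterministic, and $0\le\eta_t\lambda\le1$. Adam is the case $\lambda=0$. We also assume $T,\ m,\ 1/\epsilon,\ |\delta_s|\le d^K$.

The size of a coefficient relative to its running root mean square is
\[
\gamma_s=\frac{|\delta_s|}{\Gamma_{t(s)}},\qquad
\Gamma_t=\epsilon+\Big(\sum_{s:\,t(s)\le t}a_{t,t(s)}\delta_s^2\Big)^{1/2}.
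\]
We add a subscript $i$ when we refer to row $i$.

\subsection{Assumptions on the Data}

The inputs are
\[
x=\bar x+\sigma U\xi ,
\]
where $\sigma>0$ and $U\in\R^{d\times k}$ has independent $\mathcal N(0,1)$ entries. The matrix $U$ is drawn once, and $d^\alpha\le k\le d$ for an arbitrarily small $\alpha>0$. The triples $(\bar x_s,\xi_s,y_s)$ are i.i.d.\ and independent of $U$. Their law is arbitrary, except that $\bar x\in[-1,1]^d$ and $\xi$ is uniform on the unit sphere of $\R^k$. If $B>1$ we assume $\bar x=0$. Typical inputs have norm $\Theta(\sqrt d)$.

The case $\bar x=0$ is isotropic data on a random subspace. In general, $\bar x$ is any signal, such as an image from a finite dataset, and $U\xi$ is additional variation of low rank. If the signals lie in a fixed subspace $Q$, then all inputs lie in
\[
P=Q+\range(U).
\]
On these data, SGD started at $W=0$ satisfies $N(x+z)=N(x)$ for every $z\in P^\perp$.

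\section{Large Gradient Orthogonal to the Data in Any Architecture}\label{sec:grad}

Let $p=2q+1$ be the least odd integer with $p\ge4/\alpha$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. The \emph{fingerprint} of example $s$ is the vector $\psi_s\in\R^d$ with entries
\[
\psi_{s,j}=\frac{\chi(x_{s,j})}{\varphi_\sigma(x_{s,j}-\bar x_{s,j})},\qquad
\chi=(-1)^{q+1}\varphi_{\sigma/2}^{(p)} .
\]
These entries are bounded by a constant, since $\chi$ decays faster than the denominator. Let $H=\lceil C\log d\rceil$ for a large $C$. The \emph{window} $\Wc_t$ consists of the examples with $t-H<t(s)\le t$.

\begin{theorem}\label{thm:step}
Let $(e_s)$ be real numbers that may depend on the triples $(\bar x_s,\xi_s,y_s)$ but not on $U$, with $\|e\|_1\le\sqrt{Bd}\,\|e\|_2$. With probability $1-d^{-\omega(1)}$, for every $t\le T$ and simultaneously for all coefficient sequences $(\delta_s)$,
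\[
\Big|\frac1d\Big\langle\Delta_t,\sum_se_s\psi_s\Big\rangle-\sum_{s\in\Wc_t}e_s\Phi_{t,s}\Big|
\le\frac{L\|e\|_2}{\sqrt d}+\frac{L}{\sqrt k}\sum_{s\in\Wc_t}|e_s| .
\]
Here $\Phi_{t,s}$ is a nonnegative multiple of $\delta_s$ that does not depend on $e$, and $|\Phi_{t(s),s}|\ge c\gamma_s^p$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:grad}. The idea is that Adam sees one coordinate at a time and remembers only $O(\log d)$ steps. In such a window, variation of rank $k$ looks like independent noise. Moreover, $1/(\sqrt V+\epsilon)$ is a positive mixture of the functions $e^{-\tau V}$. Each of them factors over the steps, so the other steps contribute only a positive factor. Since the bound is uniform in the coefficients, we need not know anything about the network that produces them.

In particular, a single neuron records the examples on which it had a sizable gradient.

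\begin{corollary}\label{cor:member}
Let $w_0=0$, $\lambda=0$, $\eta_t=\eta$ and $T\le\sqrt d/L$. Put $S_s=-\ip{w_T,\psi_s}/(\eta d)$. With probability $1-o(1)$, every training example satisfies $\sign(\delta_s)S_s\ge c\gamma_s^p-o(1)$, while a fresh example satisfies $|S_s|=o(1)$.
\end{corollary}

We now turn to the input gradient. Write $\boldsymbol\delta_s=(\delta_{s,i})_{i\le m}$. The gradient of the loss with respect to $x_s$ is $W^\top\boldsymbol\delta_s$, where $W=W_{t(s)-1}$ has not yet been trained on $x_s$. Call $s$ \emph{significant} if
\[
\sum_i|\delta_{s,i}|\,\gamma_{s,i}\ge\frac{\|\boldsymbol\delta_s\|_1}{\log d}>0 .
\]
This says that its coefficients are not much smaller than $\epsilon$ or than recent coefficients.

\begin{theorem}\label{thm:grad}
Let the initialization be arbitrary, and fix $R\ge m+\dim P$. Consider $n$ consecutive steps with a constant step size $\eta$, where
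\[
Lm\le n\le\frac1L\sqrt{\frac d{Rm}},\qquad \eta\lambda\le\frac1n .
\]
With probability $1-o(1)$, the following holds for all significant examples in these steps, with at most $Bn/\log d$ exceptions. For $W=W_{t(s)-1}$ there is $z_s\in P^\perp$ with
\[
\|z_s\|\le\frac L\eta\sqrt{\frac m{nd}},\qquad \|Wz_s\|_\infty\le1,\qquad
\ip{\boldsymbol\delta_s,Wz_s}\ge\frac{\|\boldsymbol\delta_s\|_1}{L}.
\]
In particular,
\[
\|\Pi_{P^\perp}W^\top\boldsymbol\delta_s\|\ \ge\ \frac1L\sqrt{\frac nm}\cdot\frac{\eta d\|\boldsymbol\delta_s\|_1}{\sqrt d}.
\]
\end{theorem}

To first order, a sign descent step of size $\eta$ on $x_s$ changes its loss by about $\eta d\|\boldsymbol\delta_s\|_1$. The theorem says that an orthogonal perturbation of relative size $L\sqrt{m/n}$ does as much. For the largest allowed $n$, this size is at most $LR/d^{1/4}$.

The proof uses the fact that $n\gg m$ vectors in $\R^m$ are highly dependent. The effect of a typical new example on the $m$ neurons is therefore a combination, with small coefficients, of the effects of earlier examples. An attacker triggers this combination through their fingerprints.

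A large gradient alone does not flip a label, but local smoothness suffices. Suppose that $N$ is scalar and $\boldsymbol\delta_s$ is a multiple of $\nabla F=\nabla F(Wx_s)$. Suppose also that the linearization of $F$ at $Wx_s$ has error at most $\Lambda\|v\|_\infty^2$ at displacement $v$, where $\Lambda|N(x_s)|\le\|\nabla F\|_1^2/L$. Then a suitable multiple $\tau z_s$, with $|\tau|\le L|N(x_s)|/\|\nabla F\|_1$, changes the linear term by $-2N(x_s)$ with error below $|N(x_s)|$. The next section needs no smoothness.

\section{Existence of a Universal Adversarial Perturbation}\label{sec:adv}

From now on,
\[
N(x)=\sum_{i=1}^mu_i\,\phi(\ip{w_i,x}),\qquad \phi(h)=\max\{h,\kappa h\},\qquad 0\le\kappa\le1 ,
\]
with $\phi'(0)=1$. As in \cite{myv}, the weights $u_i=\pm1/\sqrt m$ are fixed, and we train on the batch average of $\ell(yN(x))$, where $\ell(h)=\log(1+e^{-h})$. We assume $\epsilon\le K/\sqrt m$.

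We also assume that the labels are noisy: each label has probability at least $\nu>0$ given $(\bar x,\xi)$. If $\kappa=0$, we assume that $(\bar x,\xi)$ and $(-\bar x,-\xi)$ have the same law. In the next theorem, these two assumptions serve only to ensure that every neuron keeps receiving gradients.

Fix $t_0<T$. For $t_0<t\le T$, the weight of step $t$ in the final network and the effective number of steps are
\[
\omega_t=\eta_t\prod_{r=t+1}^T(1-\eta_r\lambda),\qquad n=\frac{\|\omega\|_1^2}{\|\omega\|_2^2}.
\]
For a subspace $E$ that the perturbation must be orthogonal to, define
\begin{equation}\label{eq:z}
z=\frac{1}{\|\omega\|_2\sqrt{d\log d}}\ \Pi_{E^\perp}\!\!\sum_{s:\,t(s)>t_0}\!\!\omega_{t(s)}y_s\psi_s,
\qquad \Theta=\frac{\sqrt d\,\|\omega\|_2}{\log d}.
\end{equation}

\begin{theorem}\label{thm:adv}
Fix $R\ge1+\dim E$, and suppose that $nR\le d/L$ and $\|\omega\|_\infty\le\|\omega\|_2/\log d$. Assume one of the following.
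\begin{enumerate}
\item[(a)] We have $t_0=0$, the subspace $E$ depends only on $U$, and the rows are initialized from $\mathcal N(0,\beta_0^2I)$, independently of the data, with $0\le\beta_0\le\Theta/\log^2d$.
\item[(b)] The initialization is arbitrary. The subspace $E$ is determined by $U$ and the history up to step $t_0$, and it contains the rows of $W_{t_0}$.
\end{enumerate}
Then with probability $1-o(1)$ we have $\|z\|\le1$, and after step $T$,
\begin{equation}\label{eq:shift}
\sign(u_i)\ip{w_i,z}\ge\Theta\qquad\text{for every }i\le m .
\end{equation}
Consequently, for all $x_0\in\R^d$, $y_0\in\{\pm1\}$ and $\tau\ge0$,
\begin{equation}\label{eq:flip}
y_0N(x_0-y_0\tau z)\le y_0N(x_0)-\tau\,\Theta\,\frac{m_0}{\sqrt m},
\end{equation}
where $m_0$ is the larger of $\kappa m$ and the number of neurons with $y_0u_i<0$ and $\ip{w_i,x_0}\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:adv}. For the logistic loss, the sign of a nonzero $\delta_{s,i}$ is $-y_s\sign(u_i)$, whatever the current weights are. Hence all main terms of Theorem~\ref{thm:step} add up with the same sign. In the one-step experiment of constant $\eta$ and $\lambda=0$, each step contributes about $\eta d$ to the correlation with $\sum_sy_s\psi_s$. The total grows like $n$, while the norm of this sum grows only like $\sqrt n$.

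In case (a), the direction $z$ does not depend on the trained weights. It transfers between networks of different widths, initializations and values of $\beta_1,\beta_2$ that are trained on the same examples with the same schedule.

For a concrete bound, take $\eta=1/(d\sqrt m)$. At this step size, one update changes the output by $O(1)$.

\begin{corollary}\label{cor:univ}
Let $\kappa>0$, $W_0=0$, $\lambda=0$ and $\eta_t=1/(d\sqrt m)$. Let $E$ depend only on $U$, and let $\log^2d\le T\le d/(LR)$. Denote the test loss of the trained network by $\mathcal L$. With probability $1-o(1)$, some multiple $v$ of $z$ satisfies
\[
\frac{\|v\|}{\sqrt d}\le\frac{L\,\mathcal L}{\sqrt T}
\qquad\text{and}\qquad
\Pr_x\big[N(x+v)>0>N(x-v)\big]\ge1-\frac1{\log d}.
\]
\end{corollary}

Thus a run that ends with bounded test loss ends with a non-robust network. Three choices of $E$ are useful.
\begin{itemize}
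\item For $E=\{0\}$ and $T=d/L$, the perturbation has norm at most $L$.
\item For $E=P$ and $T=d/(L\dim P)$, it is orthogonal to all the data and has norm at most $L\sqrt{\dim P}$.
\item If the signals lie on a curved manifold, we may take $E$ to be the sum of $\range(U)$ and the tangent space at a given signal. The perturbation is then normal to the data at that point, with no condition on curvature. For Adam and this data model, this answers the open problem of \cite{myv}.
\end{itemize}

\section{Small Initialization and Weight Decay Do Not Restore Robustness}\label{sec:reg}

\subsection{Arbitrary Initialization and Training Time}

\begin{corollary}\label{cor:decay}
Let $\eta_t=\eta$, let the initialization be arbitrary, and suppose that
\[
n_*=\min\Big\{T,\ \frac1{\eta\lambda},\ \frac{d}{L(m+\dim P)}\Big\}\ge L .
\]
With probability $1-o(1)$, for every $x_0$ with $y_0=\sign N(x_0)\ne0$ and $m_0>0$, the label of $x_0$ is flipped by a perturbation in $P^\perp$ of norm at most
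\[
L\,|N(x_0)|\,\frac{\sqrt m}{m_0\,\eta\sqrt{d\,n_*}} .
\]
\end{corollary}

For example, let $\eta=1/d$, $\lambda\le1$, $T\ge d$ and $\dim P\le m\le d/L$. The bound becomes $L|N(x_0)|\,m/m_0$. Up to logarithms, this is the bound that \cite{myv} prove for SGD from Kaiming initialization. For AdamW it holds from every initialization. It also persists when $T\gg1/(\eta\lambda)$, long after weight decay has erased the initial weights.

\subsection{An Unconditional Separation from SGD}

The bounds so far involve the output or the loss of the trained network, as do those of \cite{myv,rw}. In the following case we control these quantities too.

\begin{theorem}\label{thm:sep}
Let $x=U\xi$, $k\le d^{1/3}$, $B=1$ and $\kappa>0$, and let half of the $u_i$ be positive. Train from $W_0=0$ with $\eta=1/(d\sqrt m)$ and $\eta\lambda\le1/d$. Stop at an independent uniform time in $\{0,\dots,T-1\}$, where $T\ge d$.
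\begin{enumerate}
\item[(i)] With probability $1-o(1)$, there is $v\in P^\perp$ with $\|v\|\le L$ such that $N(x+v)>0>N(x-v)$ for a $1-o(1)$ fraction of the inputs.
\item[(ii)] Let $\kappa=1$ and $\lambda=0$, and fix $A_*,\varepsilon_0>0$. If $\epsilon=A/\sqrt m$ for a sufficiently large constant $A$, then (i) still holds. In addition, the expected test loss is at most $\varepsilon_0$ above that of any predictor $\ip{\theta^*,\xi}$ with $\|\theta^*\|\le A_*\sqrt k$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:reg}. Zero initialization keeps the neurons in two identical groups, so the decision boundary is a hyperplane. A potential argument shows that its normal has a small component in $P$, while Theorem~\ref{thm:adv} shows that the normal is long. Part (ii) shows that the vulnerability can coexist with nearly optimal loss. With SGD, no perturbation in $P^\perp$ has any effect.

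\section{Conclusions and Future Work}

Under gradient descent, vulnerability orthogonal to the data is inherited from the initialization. Under Adam it is produced by training. Our bounds grow with $\|\omega\|_2$, which is $(\sum_t\eta_t^2)^{1/2}$ without weight decay, so a final phase with small steps does not by itself weaken them. Projecting the updates on $P$ would prevent the effect when $P$ is known.

The results have limits. They are asymptotic, and our constants deteriorate quickly as $\alpha$, $\sigma$ or $1-\beta_2$ decrease or $B$ increases. They use fresh variation $\xi$ at every step, and they cover decoupled weight decay only. For deep networks we obtain label flips only under local smoothness.

\begin{problem}
Does the direction \eqref{eq:z} give perturbations of relative size $\tilde O(d^{-1/2})$ in wide deep ReLU networks trained by Adam? What happens when the dimension of the data is constant?
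\end{problem}

\appendix

\section{Properties of the Fingerprints}\label{app:prop}

Let $U_j$ be row $j$ of $U$, and put $G_s=\ip{U_j,\xi_s}$. Given the examples, $G_s$ is standard Gaussian. For any function $f$ of polynomial growth, the definition of $\psi$ gives
\begin{equation}\label{eq:change}
\E_U[\psi_{s,j}f(x_{s,j})]=\int\chi(x)f(x)\,dx .
\end{equation}

\begin{lemma}\label{lem:decor}
Condition on the examples. If $f$ is a function of $\Pi_SU_j$ for a subspace $S\subseteq\R^k$ and $|f|\le C$, then $|\E_U[\psi_{s,j}f]|\le C\|\Pi_S\xi_s\|^p$. In particular, $|\E_U[\psi_{s,j}\psi_{s',j}]|\le C|\ip{\xi_s,\xi_{s'}}|^p$.
\end{lemma}
\begin{proof}
By \eqref{eq:change} and integration by parts, $\psi_{s,j}$ is orthogonal to all polynomials in $G_s$ of degree below $p$. Its Hermite expansion therefore starts at degree $p$. By Mehler's formula, conditioning on $\Pi_SU_j$ keeps different degrees orthogonal and multiplies the norm of degree $i$ by $\|\Pi_S\xi_s\|^i$. Now apply Cauchy--Schwarz.
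\end{proof}

\begin{lemma}\label{lem:cov}
Let $E$ be determined by $U$ and the history up to step $t_0$, with $\dim E\le R$ and $R\ge1$. For distinct later examples $s,s'$, and deterministic weights with $\|\omega\|_1^2\le d\|\omega\|_2^2$,
\[
\E\|\Pi_E\psi_s\|^2\le CR,\qquad \E\ip{\psi_s,\psi_{s'}}^2\le Cd,\qquad
\E\Big\|\Pi_E\!\!\sum_{t(s)>t_0}\!\!\omega_{t(s)}y_s\psi_s\Big\|^2\le CR\|\omega\|_2^2 .
\]
\end{lemma}
\begin{proof}
Put $\Sigma=\E[\psi_s\psi_s^\top\mid U]$ and $\bar\psi=\E[y_s\psi_s\mid U]$. The diagonal of $\Sigma$ is bounded. For $j\ne j'$, independence of the rows of $U$ and Lemma~\ref{lem:decor} give
\[
\E\Sigma_{jj'}^2=\E[\psi_{s,j}\psi_{s',j}\psi_{s,j'}\psi_{s',j'}]\le C\,\E|\ip{\xi_s,\xi_{s'}}|^{2p}\le Ck^{-p}\le Cd^{-4}.
\]
Hence $\E\|\Sigma\|_{\rm op}\le C$ and $\E\operatorname{tr}\Sigma^2\le Cd$, which prove the first two claims. Similarly,
\[
\E\|\bar\psi\|^2=\E[y_sy_{s'}\ip{\psi_s,\psi_{s'}}]\le Cdk^{-p/2}\le C/d .
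\]
Given $U$ and the history, the later examples are independent. The conditional mean in the third claim is thus at most $B\|\omega\|_2^2R\|\Sigma\|_{\rm op}+B^2\|\omega\|_1^2\|\bar\psi\|^2$. Take expectations.
\end{proof}

Let $\tilde\Delta_t=\tilde M_t/(\tilde V_t^{1/2}+\epsilon)$ be the update in which both sums are restricted to $t-H<r\le t$. Since $b_{t,r}\le\beta_1^{t-r}$ and $a_{t,r}\ge(1-\beta_2)\beta_2^{t-r}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:bounded}
\|\Delta_t\|_\infty,\ \|\tilde\Delta_t\|_\infty\le\Big(\sum_r\frac{b_{t,r}^2}{a_{t,r}}\Big)^{1/2}\le C .
\end{equation}
Write $\E^0$ for the expectation in which the coefficients and signals are fixed and $(G_s)_{s\in\Wc_t}$ are independent standard Gaussians.

\begin{lemma}\label{lem:sign}
For $s\in\Wc_t$, the number $\E^0[\psi_{s,j}\tilde\Delta_{t,j}]$ is a nonnegative multiple of $\delta_s$. If $t=t(s)$, its absolute value is at least $c\gamma_s^p$.
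\end{lemma}
\begin{proof}
We omit the index $j$. Scaling $\epsilon$ and all coefficients by one positive factor does not change $\tilde\Delta_t$. So we may assume $\Gamma_t=1$, and then $\epsilon\le1$. For $V\ge0$,
\[
\frac1{\sqrt V+\epsilon}=\frac2\pi\int_0^\infty\frac{v^2\,dv}{(v^2+\epsilon^2)(v^2+V)}=\int_0^\infty e^{-\tau V}\mu(\tau)\,d\tau,
\qquad
\mu(\tau)=\frac2\pi\int_0^\infty\frac{v^2e^{-\tau v^2}}{v^2+\epsilon^2}\,dv .
\]
The function $\mu$ is positive, and $\mu\ge c$ on $[1,2]$.

Put $r=t(s)$ and $a=a_{t,r}$, and write $g_r=\delta_sx_s+g'$. The variable $g'$ is zero if $B=1$. Otherwise $\bar x=0$, and $g'$ is a centered Gaussian independent of $x_s$. Write also $\tilde V_t=ag_r^2+V'$, where $V'$ depends only on the other steps.

Consider a term $b_{t,r'}g_{r'}$ of $\tilde M_t$ with $r'\ne r$. Given the other steps, its contribution to $\tilde\Delta_t$ is even in $g_r$. After averaging over $g'$, it is even in $x_s$. Since $\chi$ is odd, \eqref{eq:change} shows that this term contributes zero. Therefore
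\[
\E^0[\psi_s\tilde\Delta_t]=b_{t,r}\int_0^\infty\E^0[e^{-\tau V'}]\;\E^0[\psi_sf_\tau(g_r)]\;\mu(\tau)\,d\tau,
\qquad f_\tau(g)=ge^{-\tau ag^2}.
\]
Fubini's theorem applies because the absolute integral is at most $C\,\E^0|g_r|/\epsilon$.

By \eqref{eq:change} and $p$ integrations by parts, $\E^0[\psi_sf_\tau(g_r)]=(-1)^q\delta_s^p\,\E f_\tau^{(p)}(Y)$. Here $Y$ is a centered Gaussian with variance $\varsigma^2=\delta_s^2\sigma^2/4+\operatorname{Var}(g')$. With $D=1+2\tau a\varsigma^2$, a Gaussian integral gives
\[
\E f_\tau(Y+h)=D^{-3/2}\,h\,e^{-\tau ah^2/D}.
\]
Taking $p$ derivatives at $h=0$, we obtain
\[
\E^0[\psi_s\tilde\Delta_t]=\delta_s^p\cdot\frac{p!}{q!}\,b_{t,r}\int_0^\infty\E^0[e^{-\tau V'}]\,\frac{(\tau a)^q}{(1+2\tau a\varsigma^2)^{q+3/2}}\,\mu(\tau)\,d\tau .
\]
Since $p$ is odd, this proves the first claim.

Now let $r=t$. Then $b_{t,t}\ge1-\beta_1$, $a\ge1-\beta_2$ and $|\delta_s|=\gamma_s$. From $\Gamma_t=1$ we get $a\varsigma^2\le\sigma^2$ and $\E^0V'\le1+\sigma^2$. By Jensen's inequality, the integrand is at least $c$ on $[1,2]$.
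\end{proof}

\section{Proofs from Section~\ref{sec:grad}}\label{app:grad}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Define $\Phi_{t,s}=\frac1d\sum_j\E^0[\psi_{s,j}\tilde\Delta_{t,j}]$. Lemma~\ref{lem:sign} gives its stated properties. With probability $1-d^{-\omega(1)}$, all distinct examples satisfy
\[
|\ip{\xi_s,\xi_{s'}}|\le\rho:=\frac{\log d}{\sqrt k}.
\]
Condition on such examples, and put $Z_j=\sum_se_s\psi_{s,j}$.

\emph{Step 1: a finite family.} With probability $1-d^{-\omega(1)}$, all $|x_{s,j}|\le d$. If two pairs $(M,V)$ and $(M',V')$ satisfy \eqref{eq:bounded}, their updates differ by at most
\[
\big(|M-M'|+C|\sqrt V-\sqrt{V'}|\big)/\epsilon .
\]
Here $M$ is linear in the gradients and $\sqrt V$ is a weighted Euclidean norm of them. Thus, for a large enough constant in $H$, replacing $\Delta_t$ by $\tilde\Delta_t$ changes each coordinate by at most $1/d$. Rounding the coefficients to a grid of mesh $d^{-C}$ changes each coordinate of $\tilde\Delta_t$, and each $\Phi_{t,s}$, by at most $1/d$. These changes cost $C\|e\|_1/d\le C\|e\|_2/\sqrt d$.

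A window has at most $BH$ coefficients. So there are at most $\exp(C\log^2d)$ choices of $t$ and of the rounded coefficients in $\Wc_t$. Fix one of them.

\emph{Step 2: concentration.} The variables $\tilde\Delta_{t,j}Z_j$ are independent over $j$ and bounded by $C\|e\|_1\le C\sqrt d\|e\|_2$. By Lemma~\ref{lem:decor}, their second moments are at most $C\|e\|_2^2+C\rho^p\|e\|_1^2\le C\|e\|_2^2$. By Bernstein's inequality, their average is within $L\|e\|_2/\sqrt d$ of its mean, except with probability $\exp(-\log^3d)$. This allows a union bound over Step 1.

\emph{Step 3: the mean.} Let $S$ be the span of $(\xi_s)_{s\in\Wc_t}$ and $\mathsf K$ their Gram matrix. Then $\|\mathsf K-I\|_F\le BH\rho\le1/2$. The variable $\tilde\Delta_{t,j}$ is a bounded function of $\Pi_SU_j$.

If $s\notin\Wc_t$, then $\|\Pi_S\xi_s\|^2\le2BH\rho^2$. Lemma~\ref{lem:decor} gives $|\E_U[\psi_{s,j}\tilde\Delta_{t,j}]|\le L/d^2$. These examples contribute at most $L\|e\|_1/d^2$.

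For the examples in the window, $(G_s)\sim\mathcal N(0,\mathsf K)$. Its relative entropy with respect to $\mathcal N(0,I)$ is
\[
\tfrac12\big(\operatorname{tr}(\mathsf K-I)-\log\det\mathsf K\big)\le\tfrac12\|\mathsf K-I\|_F^2 .
\]
By Pinsker's inequality, replacing $\E_U$ by $\E^0$ changes the mean of the bounded variable $\psi_{s,j}\tilde\Delta_{t,j}$ by at most $L/\sqrt k$. Summing over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:member}]
Apply Theorem~\ref{thm:step} to every standard basis vector $e$ and sum over $t\le T$. The total error is at most $LT/\sqrt d+LH/\sqrt k=o(1)$. A fresh example can be regarded as belonging to step $T+1$, so it lies in none of these windows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let the steps be $t_0+1,\dots,t_0+n$. All sums below range over these steps and their examples. Let $E$ be the sum of $P$ and the row space of $W_{t_0}$. Put $\zeta=1-\eta\lambda$, so that $1\le\zeta^{t_0-r}\le4$ for these steps $r$. We regard $\Delta_r$ as an $m\times d$ matrix.

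By Lemma~\ref{lem:cov} and Markov's inequality, with probability $1-o(1)$,
\[
\sum_s\|\Pi_E\psi_s\|^2\le LnR,\qquad \sum_{s\ne s'}\ip{\psi_s,\psi_{s'}}^2\le Ln^2d\le d^2 .
\]
Since $\|\psi_s\|^2\le Cd$, every vector $e$ then satisfies
\begin{equation}\label{eq:frame}
\Big\|\sum_se_s\psi_s\Big\|\le C\sqrt d\,\|e\|_2,\qquad
\Big\|\Pi_E\sum_se_s\psi_s\Big\|\le L\sqrt{nR}\,\|e\|_2 .
\end{equation}
Define
\[
f_s=\frac1d\sum_{r:\,s\in\Wc_r}\zeta^{t_0-r}\Delta_r\psi_s\in\R^m .
\]
We have $\|f_s\|_\infty\le CH$. Theorem~\ref{thm:step}, applied to the standard basis vectors, gives
\begin{equation}\label{eq:f}
\sign(\delta_{s,i})f_{s,i}\ge c\gamma_{s,i}^p-\frac L{\sqrt k},\qquad
\frac1d\|\Delta_r\psi_s\|_\infty\le\frac L{\sqrt d}\quad\text{for }s\notin\Wc_r .
\end{equation}

Divide the examples into $BH$ classes, according to their position in the batch and $t(s)$ modulo $H$. Write $s'\prec s$ if $s'$ precedes $s$ in its class. Every window containing such an $s'$ belongs to a step before $t(s)$. Put
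\[
A_s=\frac1dI+\sum_{s'\prec s}f_{s'}f_{s'}^\top,\qquad \pi_s=f_s^\top A_s^{-1}f_s .
\]
The identity $\det(A_s+f_sf_s^\top)=(1+\pi_s)\det A_s$ telescopes within each class. Hence $\sum_s\log(1+\pi_s)\le CBHm\log d$. Since $n\ge Lm$, all but $Bn/\log d$ examples have $\pi_s\le Lm/n\le1$.

Fix such an example $s$, put $t=t(s)$, and let $e_{s'}=f_{s'}^\top A_s^{-1}f_s$ for $s'\prec s$. Then
\[
\|e\|_2^2\le\pi_s,\qquad
\Big\|\sum_{s'\prec s}e_{s'}f_{s'}-f_s\Big\|=\frac1d\|A_s^{-1}f_s\|\le\frac1{\sqrt d}.
\]
Set
\[
z'=-\frac{1}{\eta d\,\zeta^{t-1-t_0}}\,\Pi_{E^\perp}\sum_{s'\prec s}e_{s'}\psi_{s'}\in P^\perp .
\]
By \eqref{eq:frame}, $\|z'\|\le(L/\eta)\sqrt{m/(nd)}$. Since $W_{t_0}z'=0$,
\[
W_{t-1}z'=\frac1d\sum_{t_0<r<t}\zeta^{t_0-r}\Delta_r\Pi_{E^\perp}\sum_{s'\prec s}e_{s'}\psi_{s'} .
\]
Remove the projection using \eqref{eq:bounded} and \eqref{eq:frame}, and remove the terms with $s'\notin\Wc_r$ using \eqref{eq:f}. What remains is $\sum e_{s'}f_{s'}$. The error in each coordinate is at most
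\[
\frac{Ln}{\sqrt d}\big(\sqrt{nR}\,\|e\|_2+\|e\|_1\big)\le Ln\sqrt{Rm/d}\le(\log d)^{-p-1}.
\]
Thus $\|W_{t-1}z'-f_s\|_\infty\le2(\log d)^{-p-1}$.

If $s$ is significant, Jensen's inequality gives $\sum_i|\delta_{s,i}|\gamma_{s,i}^p\ge(\log d)^{-p}\|\boldsymbol\delta_s\|_1$. With \eqref{eq:f}, this yields $\ip{\boldsymbol\delta_s,W_{t-1}z'}\ge c(\log d)^{-p}\|\boldsymbol\delta_s\|_1$. Take $z_s=z'/(CH)$. The gradient bound follows by Cauchy--Schwarz.
\end{proof}

\section{Proofs from Section~\ref{sec:adv}}\label{app:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $e_s=\omega_{t(s)}y_s$ for $t(s)>t_0$, and $e_s=0$ otherwise. Then $\|e\|_1=\sqrt{Bn}\,\|e\|_2$, so Theorem~\ref{thm:step} applies. Put $Z=\sum_se_s\psi_s$. Apply Lemma~\ref{lem:cov} to $E$ and to $\R^d$. With probability $1-o(1)$,
\[
\|Z\|\le\|\omega\|_2\sqrt{d\log d},\qquad\|\Pi_EZ\|\le L\sqrt R\,\|\omega\|_2 .
\]
In particular, $\|z\|\le1$.

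The coefficients are
\[
\delta_{s,i}=\tfrac1B\,\ell'(y_sN(x_s))\,y_s\,u_i\,\phi'(\ip{w_i,x_s}),
\]
evaluated before step $t(s)$. Since $\ell'<0$ and $\phi'\ge0$, we have $-\sign(u_i)e_s\Phi_{t,s,i}=|e_s\Phi_{t,s,i}|$. Also $w_{i,T}=\zeta_0w_{i,t_0}-\sum_t\omega_t\Delta_{t,i}$ for some $\zeta_0\in[0,1]$.

Sum Theorem~\ref{thm:step} with weights $\omega_t$, and discard the nonnegative main terms with $t\ne t(s)$. For the errors, Cauchy--Schwarz gives $\sum_t\omega_t\sum_{s\in\Wc_t}|e_s|\le BH\|\omega\|_2^2$, and \eqref{eq:bounded} gives $|\ip{\Delta_{t,i},\Pi_EZ}|\le C\sqrt d\,\|\Pi_EZ\|$. We obtain, for all $i$,
\begin{equation}\label{eq:sum}
\frac{\sign(u_i)}d\ip{w_{i,T}-\zeta_0w_{i,t_0},\Pi_{E^\perp}Z}
\ge c\sum_se_s^2\gamma_{s,i}^p-L\|\omega\|_2^2\Big(\sqrt{\frac{nR}d}+\frac1{\sqrt k}\Big).
\end{equation}
The last term is $o(\|\omega\|_2^2)$.

We always have $\Gamma_{t,i}\le(K+1)/\sqrt m$. Given $U$ and the previous steps, with probability at least $\nu/2$ both $y_sN(x_s)\le0$ and $\phi'(\ip{w_i,x_s})\ge c$. For $\kappa=0$ this uses symmetry, which makes the neuron active with probability at least $1/2$. On this event $|\ell'|\ge1/2$, so $\gamma_{s,i}\ge c$.

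Since $\sum_t\omega_t^4\le\|\omega\|_2^4/\log^2d$, Azuma's inequality applied to the indicators of these events gives $\sum_se_s^2\gamma_{s,i}^p\ge c\|\omega\|_2^2$, except with probability $\exp(-c\log^2d)$. Take a union bound over $i$. Then \eqref{eq:sum} yields
\[
\sign(u_i)\ip{w_{i,T}-\zeta_0w_{i,t_0},z}\ge\frac{c\sqrt d\,\|\omega\|_2}{\sqrt{\log d}}\ge2\Theta .
\]
In case (b), $\ip{w_{i,t_0},z}=0$. In case (a), $z$ is independent of the initialization, so $|\ip{w_{i,0},z}|\le\beta_0\log d\le\Theta$ for all $i$ with probability $1-o(1)$. This proves \eqref{eq:shift}.

The perturbation $-y_0\tau z$ moves the input of neuron $i$ by at least $\tau\Theta$ in the direction $-y_0\sign(u_i)$. Every term of $y_0N$ therefore decreases by at least $\kappa\tau\Theta/\sqrt m$. An active neuron with $y_0u_i<0$ stays active, and its term decreases by at least $\tau\Theta/\sqrt m$. This proves \eqref{eq:flip}.
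\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Since $\ell(h)\ge\max\{-h,0\}$, label noise gives $\E_x|N(x)|\le\mathcal L/\nu$. Thus $|N(x)|\le\mathcal L\log d/\nu$ with probability at least $1-1/\log d$ over $x$. In Theorem~\ref{thm:adv}(a) we have $n=T$ and $\Theta m_0/\sqrt m\ge\kappa\sqrt{T/d}/\log d$. Apply \eqref{eq:flip} with both values of $y_0$.
\end{proof}

\section{Proofs from Section~\ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Take $t_0=T-\lfloor n_*\rfloor$, and let $E$ be the sum of $P$ and the row space of $W_{t_0}$. Then $\eta/4\le\omega_t\le\eta$. Theorem~\ref{thm:adv}(b) applies with $\Theta\ge\eta\sqrt{dn_*}/L$, and \eqref{eq:flip} gives the claim.
\end{proof}

\begin{lemma}\label{lem:linear}
In the setting of Theorem~\ref{thm:sep}, the following holds with probability $1-d^{-\omega(1)}$. The singular values of $U$ lie in $[\sqrt d/2,2\sqrt d]$, and for all $t$ and all coefficient sequences,
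\[
\frac1dU^\top\Delta_t=\sum_{s\in\Wc_t}\Big(D_{t,s}+O\big(L/\sqrt k\big)\Big)\xi_s+\mathbf r_t,\qquad\|\mathbf r_t\|\le L\sqrt{k/d},
\]
where $D_{t,s}=b_{t,s}\delta_s\,\E^0\big[G_s^2/(\tilde V_t^{1/2}+\epsilon)\big]$ and $|D_{t,s}|\le C$.
\end{lemma}
\begin{proof}
The singular value bound is the standard one for Gaussian matrices with $k=o(d)$. Truncate and round as in Step 1 of Theorem~\ref{thm:step}. For fixed coefficients, the vectors $U_j\tilde\Delta_{t,j}$ are i.i.d.\ with subgaussian coordinates. Their average is within $L\sqrt{k/d}$ of their mean $\mathbf m$, uniformly over the finite family.

Since $\tilde\Delta_{t,j}$ depends only on $\Pi_SU_j$, we have $\mathbf m\in S$. Use the total variation bound from Step 3, truncating $|G_s|$ at $\log d$. It gives $\ip{\mathbf m,\xi_s}=\E^0[G_s\tilde\Delta_{t,j}]+O(L/\sqrt k)$. By symmetry, this expectation is $D_{t,s}$, and it is bounded by \eqref{eq:bounded}. Multiplying by $\mathsf K^{-1}=I+O(L/\sqrt k)$ gives the coordinates of $\mathbf m$ in the basis $(\xi_s)$.
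\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Neurons with equal $u_i$ remain equal. Denote the two rows by $w_+$ and $w_-$, and put $\bar w=\sum_iu_iw_i=\frac{\sqrt m}2(w_+-w_-)$. The slopes of $\phi$ lie in $[\kappa,1]$, so $N(x)$ is $\ip{\bar w,x}$ times a number in $[\kappa,1]$.

Let $\theta_t=U^\top\bar w_t$, $h_t=\ip{\theta_{t-1},\xi_t}$ and $\zeta=1-\eta\lambda$. On the event of Lemma~\ref{lem:linear},
\begin{equation}\label{eq:theta}
\theta_t-\zeta\theta_{t-1}=\sum_{s\in\Wc_t}\Big(y_sJ_{t,s}+O\big(L/\sqrt k\big)\Big)\xi_s+\mathbf r_t,\qquad
J_{t,s}=\frac1m\sum_i|D_{t,s,i}| ,
\end{equation}
with $\|\mathbf r_t\|\le L\sqrt{k/d}$. By \eqref{eq:bounded}, the left side has norm at most $C$. Hence $\ip{\theta_{t-1},\xi_s}=\zeta^{t-s}h_s+O(H)$ for $s\in\Wc_t$.

\emph{Part (i).} If $y_sh_s>0$, then $J_{t,s}\le\min\{C,d^Ke^{-\kappa|h_s|}\}$, and so $J_{t,s}|h_s|\le C\log d$. If $y_th_t\le0$, then $J_{t,t}\ge c$. Indeed, in that case $|\delta_{t,i}|\ge\kappa/(2\sqrt m)$, while all coefficients and $\epsilon$ are at most $C/\sqrt m$. Expanding the square in \eqref{eq:theta} gives
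\[
\|\theta_t\|^2-\|\theta_{t-1}\|^2\le L-c\max\{-y_th_t,0\}+\frac L{\sqrt k}\sum_{s\in\Wc_t}|h_s|+L\sqrt{\frac kd}\,\|\theta_{t-1}\| .
\]
Sum over $t$ and take expectations. The exceptional event contributes $o(1)$, because $\|\theta_t\|\le Ct\|U\|_{\rm op}/\sqrt d$ always holds. By label noise and the uniformity of $\xi_t$,
\[
\E\max\{-y_th_t,0\}\ge\nu\,\E|h_t|,\qquad\E\|\theta_{t-1}\|\le C\sqrt k\,\E|h_t| .
\]
Thus $(c\nu-L/\sqrt k-Lk/\sqrt d)\sum_t\E|h_t|\le LT$. Since $k\le d^{1/3}$,
\begin{equation}\label{eq:out}
\frac1T\sum_{t\le T}\E|h_t|\le L .
\end{equation}
By Markov's inequality, $\|\theta\|\le L\sqrt k$ at the stopping time with probability $1-o(1)$. Then $\E_x|\ip{\bar w,x}|\le L$ and $\|\Pi_P\bar w\|\le L\sqrt{k/d}$.

With probability $1-o(1)$, the stopping time exceeds $n=\lfloor d/L\rfloor$. Condition on it, and apply Theorem~\ref{thm:adv}(b) to the last $n$ steps. Here $E$ is spanned by $w_+$ and $w_-$ at the start of these steps, so we may take $R=3$. By \eqref{eq:shift}, $\|\bar w\|\ge\ip{\bar w,z}\ge\sqrt m\,\Theta\ge1/L$. Hence $\|\Pi_{P^\perp}\bar w\|\ge1/L$. By Markov's inequality over $x$, a multiple of $\Pi_{P^\perp}\bar w$ of norm $L$ is the required $v$.

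\emph{Part (ii).} We may increase $K$ so that $K\ge A$. Then (i) and \eqref{eq:out} apply. In the rest of the proof, $C$ and the constants in $O(\cdot)$ may depend on $A_*$ but not on $A$ or $K$. Now $N(x_s)=h_s$, and
\[
J_{t,s}=\frac{b_{t,s}}A\,|\ell'(y_sh_s)|\,\big(1+O(1/A)\big).
\]
Also $\|\theta_t-\theta_{t-1}\|\le C/A$, because $\|\Delta_t\|\le\|M_t\|/\epsilon\le2\sqrt d/A$.

Put $h_s^*=\ip{\theta^*,\xi_s}$. By \eqref{eq:theta}, the convexity of $\ell$, and $\sum_sb_{t,s}(t-s)\le C$,
\[
\|\theta_t-\theta^*\|^2-\|\theta_{t-1}-\theta^*\|^2\le
-\frac2A\sum_{s\in\Wc_t}b_{t,s}\Big[\ell(y_sh_s)-\ell(y_sh^*_s)-\frac CA\big(|h_s|+|h_s^*|\big)\Big]+\frac C{A^2}+\mathrm{err}_t .
\]
Here $\mathrm{err}_t$ comes from the two error terms in \eqref{eq:theta}. By \eqref{eq:out}, its expected average over $t$ is at most $L/\sqrt k+Lk/\sqrt d=o(1)$.

Let $\mathcal L_s=\E\ell(y_sh_s)$ and $\mathcal L^*=\E\ell(y_sh_s^*)\le1+A_*$. We have $\E|h_s|\le\mathcal L_s/\nu$ and $\E|h_s^*|\le A_*$. Moreover, $\sum_{s\in\Wc_t}b_{t,s}\le1$ and $\sum_{t:\,s\in\Wc_t}b_{t,s}\ge1-\beta_1^H$. Continue training for $H$ more steps, sum over $t\le T+H$, and take expectations. This gives
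\[
\Big(1-\frac CA\Big)\frac1T\sum_{s\le T}\mathcal L_s\le\mathcal L^*+\frac CA+\frac{AA_*^2k}{T}+o(1).
\]
Since $k/T\to0$, a sufficiently large $A$ proves the claim.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{bartlett} P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.
\bibitem{belm} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS, 2020.
\bibitem{daniely} A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.
\bibitem{dereich} S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.
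\bibitem{haldar} R. Haldar, Y. Xing and Q. Song. Effect of ambient-intrinsic dimension gap on adversarial vulnerability. AISTATS, 2024.
\bibitem{khoury} M. Khoury. Adaptive versus standard descent methods and robustness against adversarial examples. arXiv:1911.03784.
\bibitem{adam} D. Kingma and J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
\bibitem{adamw} I. Loshchilov and F. Hutter. Decoupled weight decay regularization. ICLR, 2019.
\bibitem{ma} A. Ma, Y. Pan and A. Farahmand. Understanding the robustness difference between stochastic gradient descent and adaptive gradient methods. TMLR, 2023.
\bibitem{myv} O. Melamed, G. Yehudai and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783.
\bibitem{montanari} A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209.
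\bibitem{rw} E. Rabinovich and Y. Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210.
\bibitem{dimpled} A. Shamir, O. Melamed and O. BenShmuel. The dimpled manifold model of adversarial examples in machine learning. arXiv:2106.10151.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
\bibitem{tanay} T. Tanay and L. Griffin. A boundary tilting perspective on the phenomenon of adversarial examples. arXiv:1608.07690.
\bibitem{vys} G. Vardi, G. Yehudai and O. Shamir. Gradient methods provably converge to non-robust networks. NeurIPS, 2022.
\bibitem{wilson} A. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.
\bibitem{xie} S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. ICML, 2024.
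\end{thebibliography}

\end{document}
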